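# BOUNDED PERCEPTION AND ATTENTION THAT NEVER SETTLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT:

An individual learns a conjunction of $r$ binary attributes from positive examples and sees only one attribute of each example. He always looks at the attribute with the largest immediate expected gain. Schlag [1991] showed that, if his priors are independent over attributes, his attention settles into a pattern with definite limit frequencies.

This paper determines how far the existence of these frequencies extends to arbitrary priors with full support. With two attributes they always exist. With three they exist for almost every prior on the examples and every prior on the concepts. Under some exceptional priors, however, two attributes take turns forever in having received nearly all of the attention so far. With four or more attributes there is an open set of priors on the examples for which, whatever the prior on the concepts, the frequencies fail to converge with positive probability.

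## 1. INTRODUCTION:

Someone who cannot watch everything at once has to divide his attention. In a fixed environment, and with a correct model of it, one expects this division to turn into a routine. He could then drop his calculations and follow a rule of thumb. Our subject is whether such a routine must emerge.

Schlag [1991] poses this question for an individual who learns a Boolean conjunction from positive examples, as in Valiant [1984], but who observes a single attribute of his choice in each example. (A similar restriction was later studied by Ben-David and Dichterman [1998].) The individual has one prior on the examples and another on the concept to be learned. When both are independent over attributes, Schlag proves that hill-climbing is optimal and that it inspects the attributes in asymptotically fixed proportions. He shows by example that optimality can fail under dependence, and leaves the dependent case open.

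The pattern might well be more durable than the optimality. Myopic sampling has limit frequencies in Gaussian models with correlated sources, even where it is inefficient (Liang and Mu [2018]). Moreover, beliefs in Schlag's model converge to the truth exponentially fast under all priors with full support.

Our main result is that, for hill-climbing under priors with full support, the answer depends on the number $r$ of attributes:

- If $r\le 2$, the frequencies always converge (theorem 1).
- If $r=3$, they converge for almost every prior on the examples and every prior on the concepts (theorem 2). They do not always converge: for any $\varepsilon>0$ the frequency of an attribute can fall below $\varepsilon$ and rise above $1-\varepsilon$ infinitely often (theorem 3).
- If $r\ge4$, they do not even converge almost always. For an open set of priors on the examples and every prior on the concepts, they oscillate with positive probability (theorem 4).

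None of this depends on how ties are broken. In both counterexamples the prior on the concepts may be independent over attributes. The first is built on an interval map of Bruin and Troubetzkoy [2003], and the second on a spiral of Bernard and El Kharroubi [1991].

## 2. THE MODEL:

The model is Schlag's. An *item* is an element of $\{0,1\}^r$. A *concept* $J\in\{0,1,*\}^r$ is identified with the set of items $x$ such that $x(i)=J(i)$ whenever $J(i)\ne *$. The priors are the distributions of a random item $X$ and an independent random concept $Q$. Throughout, both have full support.

Nature draws a concept $J$ according to $Q$. In each round the individual specifies an attribute and sees its value in a fresh example, drawn from the distribution of $X$ given $X\in J$. An attribute is *contradicted* once both of its values have been seen. After a history $h$, the items known to be positive form the set $A(h)$ of items all of whose attribute values have been seen. The individual wants $P(X\in A(h))$ to be large in expectation.

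A *locally optimal tree*, or hill-climbing rule, specifies each attribute once in the first $r$ rounds. Afterwards it specifies an uncontradicted attribute that maximizes the expected one-round increase of $P(X\in A(h))$. It stops only if all attributes are contradicted.

Fix an infinite path of such a tree. Call an attribute *open* if it is never contradicted on this path, and let $U$ be the set of open attributes. Rename values so that every open attribute shows the value 0. Let $t_i(n)$ be the number of times $i\in U$ is specified in the first $n$ rounds. We say that *the frequencies converge* if $t(n)/n$ has a limit.

For $S\subseteq U$ define

$$f(S):=\ln\frac{P(X(i)=0\text{ for all }i\in U\setminus S)}{P(X(i)=0\text{ for all }i\in U)} .$$

We write $f(i)$ for $f(\{i\})$, and $12$ for the set $\{1,2\}$, and so on. By inclusion and exclusion, a function $f$ with $f(\varnothing)=0$ comes from a prior with full support if and only if

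$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}e^{f(S')}>0\quad\text{for all }S\subseteq U. \tag{1}$$

Finally let

$$a_i:=e^{f(i)}-1,\qquad \lambda_{S,i}:=f(S)-f(S\setminus\{i\}),$$
$$c_{S,i}:=a_i(1-e^{-\lambda_{S,i}}),\qquad L_S(t):=\sum_i\lambda_{S,i}t_i .$$

Both $\lambda_{S,i}$ and $c_{S,i}$ are positive for $i\in S$ and zero otherwise. In this notation, Schlag's theorem 6 implies that $t_j/t_i\to f(i)/f(j)$ when $X$ and $Q$ are independent over attributes.

## 3. LOCALLY OPTIMAL TREES with dependent attributes:

We first express the individual's choice in terms of the counts. It follows that he diversifies his attention under all priors.

**LEMMA 1:**

On every infinite path there are constants $\kappa_S>0$ such that, after the first $r$ rounds and the last contradiction, the specified attribute maximizes

$$G_i:=\sum_{S\subseteq U}c_{S,i}W_S,\qquad\text{where } W_S:=\kappa_Se^{-L_S(t)} .$$

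Moreover $\liminf t_i(n)/n>0$ for every $i\in U$.

PROOF:

The concepts consistent with the history are the concepts $J_S$, $S\subseteq U$, that equal 0 on $U\setminus S$ and $*$ elsewhere. Under $J_S$, attribute $i\in U$ shows 0 with probability $e^{-\lambda_{S,i}}$. Let $\kappa_S$ be $P(Q=J_S)$ times the likelihood under $J_S$ of the observations outside $U$. Then the posterior of $J_S$ is proportional to $W_S$. Contradicting $i$ would raise $P(X\in A(h))$ by $a_iP(X\in A(h))$. So the expected gain is proportional to $G_i$, as in Schlag's theorem 2.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive $\lambda_{S,i}$. There is a constant $C$ such that, whenever $j$ is specified,
$$Ce^{-\lambda_-t_j}\ge G_j\ge G_i\ge C^{-1}e^{-\lambda_+t_i}.$$
Hence $t_j\le(\lambda_+/\lambda_-)t_i+O(1)$ in all rounds. Now sum over $j$.

∗∗∗∗

With two open attributes the frequencies move on a line, which leaves no room for oscillation.

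**THEOREM 1:**

For all priors with full support and every locally optimal tree, the frequencies converge on every infinite path with at most two open attributes.

PROOF:

One open attribute is trivial, so let $U=12$ and $x(n):=t_1/(t_1+t_2)$. The difference $G_1-G_2$ is a nonzero linear combination of exponentials of distinct linear forms in $t$. For all but finitely many $x\in(0,1)$ these forms have distinct values at $(x,1-x)$. Whenever $n$ is large and $x(n)$ is close to such an $x$, one fixed term dominates, so the same attribute is specified. The steps of $x(n)$ tend to zero, so $x(n)$ cannot cross $x$ infinitely often in both directions. Thus $\liminf x(n)=\limsup x(n)$.

∗∗∗∗

## 4. ASYMPTOTIC BEHAVIOR with three attributes:

With three open attributes the frequencies move in a plane and could circle. The next theorem says that they typically do not.

**THEOREM 2:**

Fix $r$. For Lebesgue almost every prior $X$, every $Q$ with full support and every locally optimal tree, the frequencies converge on every path with exactly three open attributes.

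The idea is that the rescaled counts travel along straight lines on the surface of a polyhedron. If they did not converge they would trace a closed circuit, and we show that there is none.

Let $U=N:=\{1,2,3\}$. In this section a "set" is a nonempty subset of $N$. There are finitely many choices of $U$ and of the observed values. For each, $f$ arises from the prior by taking a marginal and applying a diffeomorphism onto an open subset of $\mathbb R^7$. So we may discard null sets of $f$. We first assume:

- **(G1)** The $a_i$ are distinct. For each $S$ the numbers $c_{S,i}$, $i\in S$, are distinct. For each $i$ the numbers $\lambda_{S,i}$, $S\ni i$, are distinct.
- **(G2)** At each strictly positive $y\in\mathbb R^3$, the forms $L_S$ with $L_S(y)=1$ are linearly independent.

(G1) fails only at zeros of nonzero analytic functions. For (G2), the linear map $f\mapsto(L_S(y))_S$ is triangular with respect to inclusion and has positive diagonal, so it is invertible. By the parametric transversality theorem (Guillemin and Pollack [1974]), for almost every $f$ the vector $(1,\dots,1)$ is a regular value of every subfamily of the forms on the open orthant. This is (G2).

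Let $b(S)$ be the attribute maximizing $c_{S,i}$, and let $c(S)$ be the maximum. Define
$$\ell:=\min_SL_S,\qquad K:=\{y:\ell(y)\ge1\}.$$
The polyhedron $K$ lies in the open orthant. Call $S$ *tight* at $y$ if $L_S(y)=1$. By (G2), one set is tight in the interior of a facet, two in the interior of an edge, and three at a vertex. We name a facet by its set and an edge by $S|S'$.

By lemma 1 the points $t(n)/\ell(t(n))$ form a bounded sequence on the boundary of $K$, with steps $O(1/n)$. Their set $Y$ of limit points is therefore compact and connected. We must show that it is a single point.

Every sequence of rounds $\nu\to\infty$ has a subsequence along which $t(\lfloor s\nu\rfloor)/\nu$ converges locally uniformly to a Lipschitz function $\tau(s)$, $s>0$. Call $y(s):=\tau(s)/\ell(\tau(s))$ a *limit path*. Limit paths lie in $Y$, and every point of $Y$ is $y(1)$ for one of them. Near any time $s$, the sets that are not tight at $y(s)$ have exponentially small relative weight.

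*One tight set $S$.* Only $b(S)$ is specified. The path runs straight towards $v_S:=e_{b(S)}/\lambda_{S,b(S)}$, where $e_i$ is a unit vector. Notice that $v_S\notin K$. A segment that crosses the interior of the facet in this way, from boundary to boundary, is an *$S$-move*.

*Two tight sets $S,S'$.* Put $\pi:=W_{S'}/(W_S+W_{S'})$. Up to a common factor and a vanishing error, the gains are
$$g_i(\pi):=(1-\pi)c_{S,i}+\pi c_{S',i}.$$
Call $i$ *active* if $g_i$ touches the upper envelope of these lines on $[0,1]$. Only active attributes are specified. Specifying $i$ adds $\delta_i:=\lambda_{S,i}-\lambda_{S',i}$ to $z:=\ln(W_{S'}/W_S)$. The sign of $\delta_i$ is opposite to that of the slope of $g_i$.

Say that $S'$ *blocks* $S$ if $\lambda_{S',b(S)}<\lambda_{S,b(S)}$. If $S'$ does not block $S$, then $g_{b(S)}$ has positive slope. So $c(S')>c(S)$, and by convexity of the envelope every active attribute has $\delta_i<0$. The path then crosses the edge from $S'$ into $S$. If each set blocks the other, the path is pushed towards the edge from both sides, and stays on it as long as it meets no vertex.

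In the latter case three attributes may be active, so staying on the edge does not by itself determine the motion. The next lemma deals with this.

**LEMMA 2:**

For almost every $f$, each pair $S,S'$ that block each other has a vector $v\ge0$ with the following properties: $L_S(v)=L_{S'}(v)=1$; $v_i=0$ for inactive $i$; and while a limit path stays in the interior of $S|S'$, the derivative $\tau'$ is constant and proportional to $v$.

PROOF:

Along the edge, increments of $\tau$ satisfy $\sum_i\delta_i\Delta\tau_i=0$ and $\sum_i\Delta\tau_i=\Delta s$. This settles the case of two active attributes.

Suppose all three are active. Call them $i=b(S)$, $k=b(S')$ and $j$. Then $\delta_i>0$ and $D:=-\delta_k>0$. Exchanging the sets if necessary, assume $\delta_j>0$. Shift $z$ by a constant so that the line of $j$ is highest exactly for $z\in[0,\gamma]$.

Neither set is a singleton, since otherwise two lines would be proportional and at most one of them active. So the sets are two pairs, or a pair and $N$. In both cases the three $\delta$'s are linearly independent forms in $f$. We may therefore assume that $(\delta_j-\delta_i)/D$ is irrational.

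*A comparison.* Consider two walks on the circle $\mathbb R/D\mathbb Z$ with steps $\delta_i$ and $\delta_j$. Suppose the first takes the step $\delta_j$ only in some arc of length $g$. Suppose the second takes it whenever it is in some arc of length $g'>g$. Let $n_1(m),n_2(m)$ count these steps among the first $m$. We claim that
$$n_1(m)\le n_2(m)+H, \tag{2}$$
with $H$ independent of $m$ and of the starting points.

Rotate one walk so that the arcs are concentric. By irrationality there is $H$ such that any starting points $x_1,x_2$ admit an integer $q\in[0,H]$ with $x_1+q(\delta_j-\delta_i)$ less than $(g'-g)/2$ away from $x_2$. Whenever $n_1-n_2=q$, the two walks are that close. If the first then takes $\delta_j$, so does the second. Hence $n_1-n_2$ never exceeds $q$, proving (2).

For $0<g<D$, let $\varphi(g)$ be the upper limit frequency of $\delta_j$ in the walk from 0 that takes this step exactly on $[0,g]$. By (2), the lower limit frequency for any $g'>g$ is at least $\varphi(g)$. In particular $\varphi$ is nondecreasing. Given the $\delta$'s, call $\gamma$ *bad* if it equals $0$ or $D$ or is a discontinuity of $\varphi$. There are countably many bad values.

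*The motion when $\gamma$ is not bad.* Fix a small $\eta>0$ and a compact time interval spent inside the edge. For large $\nu$, attribute $i$ is specified only if $z<\eta$, attribute $j$ only if $-\eta<z<\gamma+\eta$, and attribute $k$ only if $z>\gamma-\eta$. Initially $z=o(\nu)$. So $k$ is specified within $o(\nu)$ rounds, and from then on $z>\gamma-\eta-D$.

If $\gamma>D$, this gives $\Delta\tau_i=0$. If $\gamma<D$, delete the rounds in which $k$ is specified and read $z$ modulo $D$. The resulting walk takes $\delta_j$ whenever it is in $[\eta,\gamma-\eta]$, and only in $[-\eta,\gamma+\eta]$. By (2) its frequency of $\delta_j$ is asymptotically between $\varphi(\gamma-4\eta)$ and $\varphi(\gamma+4\eta)$. Letting $\eta\to0$ gives
$$\Delta\tau_j=\varphi(\gamma)(\Delta\tau_i+\Delta\tau_j).$$
In either case we have a third equation, which determines $\tau'$.

*Bad values occur on a null set.* An active attribute that belongs to only one of the two sets is the best attribute of that set. Hence, if the sets are pairs, they are $\{i,j\}$ and $\{j,k\}$, and
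$$e^{-\gamma}=\Big(\frac{c_{S,i}}{c_{S,j}}-1\Big)\Big(\frac{c_{S',k}}{c_{S',j}}-1\Big).$$
Raising $f(i)$ and $f(k)$ by the same amount leaves the $\delta$'s unchanged and strictly lowers $\gamma$.

If the sets are a pair and $N$, the attribute $m$ outside the pair is $i$ or $k$. Raising $f(m)$ scales up its line and changes neither the other lines nor the $\delta$'s. Again $\gamma$ strictly falls.

Thus, for each of the finitely many configurations, the Borel set of $f$ with bad $\gamma$ meets every line in a fixed direction in a countable set. By Fubini's theorem it is null.

∗∗∗∗

A segment of such an edge, directed towards $v$, is a *slide*. A *circuit* is a simple closed curve made of finitely many moves and slides, each followed in its own direction.

**LEMMA 3:**

There is no circuit.

PROOF:

We use four observations.

(A) An $S$-move cannot start where a set blocking $S$ is tight, because it would leave $K$. Such a set is tight at the end of every $S$-move and along every slide $S|S'$.

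(B) There is no $\{k\}$-move. Indeed, if $\{k\}$ and another set $S$ are both tight, then $\lambda_{S,k}<\lambda_{\{k\},k}$, so $S$ blocks $\{k\}$.

(C) No circuit lies in a single closed facet $S\ne N$. By (A) it would contain no $S$-move, so it would lie in the boundary of the facet. But this facet is an unbounded convex polygon, whose boundary contains no simple closed curve.

(D) On a slide $S|S'$ we have $b(S)\ne b(S')$. Suppose $i$ belongs to neither set, or belongs to just one and is not its best attribute. Then $i$ is inactive, so $y_i$ strictly decreases.

Number the attributes so that $a_1>a_2>a_3$. Since $\lambda_{ij,i}-\lambda_{ij,j}=f(i)-f(j)$, we have $b(12)=b(13)=1$ and $b(23)=2$. Call $y_3$ the *height*. The facet $\{3\}$ is the bottom of $K$. Suppose there is a circuit.

*Case #1: $b(N)\ne3$.*

Every set with $b=1$ has a larger ratio $\lambda_{S,1}/\lambda_{S,2}\in[0,\infty]$ than every set with $b=2$. The only case needing a check is $b(N)=2$. There $a_2<a_1$ forces $\lambda_{N,1}<\lambda_{N,2}$, whereas $\lambda_{12,1}>\lambda_{12,2}$.

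Choose $\rho$ strictly between the two groups of ratios. A point where a set from each group is tight is the unique minimizer of $\rho y_1+y_2$ among the points of $K$ at its height. So above the bottom, at most one point at each height lies on a slide.

All moves descend. By (D), so do all slides above the bottom, except possibly $13|23$, and $N|23$ if $b(N)=1$, and $N|13$ if $b(N)=2$. None of these three edges is horizontal.

Let $p$ be a highest point of the circuit. By (C) it is above the bottom. So it is reached by ascending one of these three edges $S|S'$, and is left by descending. It cannot be left by a slide, since the only sliding points just below $p$ are those of the arriving segment. It is therefore left by an $S''$-move. By (A) and (B), $S''$ is not $S$, $S'$ or a singleton, and $k:=b(S'')$ satisfies
$$0<\lambda_{S'',k}<\min\{\lambda_{S,k},\lambda_{S',k}\}.$$
Thus $k\in S\cap S'$, and $k\ne3$. This rules out $13|23$ and $N|23$. For $N|13$ it forces $S''=12$ and $k=1$. But then
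$$\lambda_{12,2}<\lambda_{12,1}<\lambda_{N,1}<\lambda_{N,2},$$
so $L_{12}(p)<L_N(p)$, although both sets are tight.

*Case #2: $b(N)=3$.*

Now $\lambda_{N,3}$ exceeds $\lambda_{N,1}$ and $\lambda_{N,2}$. Hence $f(12)$ is smaller than $f(13)$ and $f(23)$, and so
$$\lambda_{12,1}<\lambda_{13,1},\qquad \lambda_{12,2}<\lambda_{23,2}. \tag{3}$$

In this case let $S$ stand for $\{1\}$ or $13$, and $S'$ for $\{2\}$ or $23$. On a slide $\{3\}|S$, the coordinate $y_2$ decreases and the others are constant. On a slide $N|S$ with direction $d$, (D) gives $d_2<0$. The equations $L_S(d)=L_N(d)=0$ give
$$d_1=-\frac{\lambda_{S,3}}{\lambda_{S,1}}d_3,\qquad \Big(\lambda_{N,3}-\lambda_{N,1}\frac{\lambda_{S,3}}{\lambda_{S,1}}\Big)d_3=-\lambda_{N,2}d_2 .$$
As $\lambda_{S,3}<\lambda_{S,1}$, it follows that $d_3>0$ and $d_1\le0$. The same statements hold for $S'$ with coordinates 1 and 2 exchanged.

Call an edge $S|S'$ a *corner*. Each of its points is the coordinatewise smallest point of $K$ at that height. Suppose the circuit descends a corner. By (A) it leaves this edge at a vertex $p$, with a third tight set $S''$. During the descent $y_1$ and $y_2$ do not decrease while $L_{S''}$ does, so $3\in S''$.

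- If $S''=N$, then $N$ is not tight at any point slightly higher than $p$. But the $N$-move and the slides $N|S$, $N|S'$ all ascend. The circuit cannot continue.
- If $S''=\{3\}$, the slides $\{3\}|S$ and $\{3\}|S'$ would take a coordinate below its minimum at that height. By (B) the circuit cannot continue.
- If $S''$ is $13$ or $23$, an $S''$-move is excluded by (A), since $b(S'')\notin S\cap S'$. One of the two new edges joins sets with the same $b$ and carries no slide. The other is a corner, and leads down because there is only one corner point at each height.

So the circuit would descend forever. Hence it descends no corner. By (D) the only corner it can ascend is $13|23$, and there $y_1$ and $y_2$ decrease.

We have now seen that $L_{12}$ strictly decreases on every slide of the circuit outside the closed facet $12$. It also strictly decreases on $N$-moves and, by (3), on $13$-moves and $23$-moves. It is constant on the facet $12$. So the whole circuit lies in that facet, contradicting (C).

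∗∗∗∗

PROOF of theorem 2:

Call the vertices of $K$ and the vectors $v$ of lemma 2 *special*. They are finite in number. Suppose $Y$ is not a single point.

Take a limit path through a point of $Y$ that is not special. Each crossing of an edge lowers $c(S)$. So, while the path avoids vertices, it runs through at most seven facets and then at most one slide. On each such piece $y(s)-v$ is a constant vector divided by $\ell(\tau(s))$, where $v$ is the target of the piece. Since $Y$ is bounded and $\ell(\tau(s))\to0$ as $s\to0$, the first piece cannot extend back to $s=0$. It therefore starts at a vertex.

There are finitely many ways to leave a vertex. Each determines the route until the path reaches another vertex or converges to some $v$. Being connected, $Y$ has no isolated points. So $Y$ is a finite union of moves and slides. After subdividing slides we can regard it as a finite directed graph.

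Every node $p$ of this graph has an incoming segment. Suppose not. Choose a small closed ball around $p$ that does not contain $Y$ and meets $Y$ only in initial parts of segments leaving $p$. The sequence $t(n)/\ell(t(n))$ travels infinitely often from outside the ball to within half its radius of $p$. Let $\nu$ be the last round outside the ball on such a trip. The rest of the trip takes at least $\sigma\nu$ rounds, for a fixed $\sigma>0$. We obtain a limit path that is on the sphere at time 1 and stays in the ball until time $1+\sigma$. But at that point the motion is away from $p$, a contradiction.

A finite graph in which every node has an incoming segment contains a circuit. This contradicts lemma 3.

∗∗∗∗

## 5. COUNTEREXAMPLE with three attributes:

The words "almost every" cannot be removed from theorem 2.

**THEOREM 3:**

Let $r=3$ and $0<\varepsilon<1/2$. There are priors $X$ and $Q$ with full support, with $Q$ independent over attributes and $P(Q=(0,0,0))\ge1-\varepsilon$, such that under the concept $(0,0,0)$ every locally optimal tree satisfies
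$$\limsup t_1(n)/n>1-\varepsilon\quad\text{and}\quad\limsup t_2(n)/n>1-\varepsilon .$$

We arrange that two concepts dominate the gains, and that their log odds follow an interval map. The map and its first-return structure are those of Bruin and Troubetzkoy [2003], in reflected coordinates. We rederive what is needed.

Fix an integer $k\ge2$ and let $k_m:=k^{2^m}$. Choose positive numbers $d_0,d_1,\dots$ with $d_2=1$ and
$$d_m=k_md_{m+1}+d_{m+2}-d_{m+3},\qquad k_m\le d_m/d_{m+1}\le k_m+1 .$$
To obtain them, run the recursion backwards from $(d_M,d_{M+1},d_{M+2})=(1,0,0)$. The bounds hold by induction. Then normalize and take a subsequential limit as $M\to\infty$.

Define $T_m$ on $[0,d_m)$ by
$$T_m(y):=\begin{cases}y-d_{m+1}&\text{on }[d_{m+1},d_m),\\ y-d_{m+2}&\text{on }[d_{m+2},d_{m+1}),\\ y+d_m-d_{m+2}&\text{on }[0,d_{m+2}).\end{cases}$$
Label these intervals 1, 2, 3 in the order displayed. Let $y_n:=T_0^n(0)$. The sequence of labels of $y_0,y_1,\dots$ is the *itinerary*.

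**LEMMA 4:**

(i) If $k$ is large, the labels 1 and 2 both have upper limit frequency above $1-\varepsilon$ in the itinerary.

(ii) Every label has positive lower limit frequency.

(iii) The distance from $y_n$ to $\{d_1,d_2\}$ is at least $d_3(n+1)^{-16}$.

PROOF:

On its third interval $T_m(y)=y+k_md_{m+1}-d_{m+3}$. From there the orbit returns to $[0,d_{m+1})$ after $k_m$ steps with label 1 if $y\ge d_{m+3}$, and after $k_m-1$ such steps otherwise. It follows that $T_{m+1}$ is the first-return map of $T_m$ to $[0,d_{m+1})$.

Define words by $B_{-1}:=1$, $B_0:=2$, $C_0:=3$ and
$$B_{m+1}:=C_m(B_{m-1})^{k_m},\qquad C_{m+1}:=C_m(B_{m-1})^{k_m-1}.$$
By induction, points in intervals 1, 2, 3 of $T_m$ spell the words $B_{m-1},B_m,C_m$ under $T_0$ before they first return to $[0,d_m)$. In particular the itinerary begins with every $C_m$.

(i) For $m\ge1$ we have $|B_{m+1}|-|B_m|=k_m|B_{m-1}|-|B_{m-2}|$. So the lengths $|B_m|$ are nondecreasing, and
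$$|C_m|\le|B_m|\le(k_{m-1}+1)|B_{m-1}|.$$
The prefix $C_m$ thus makes up at most a fraction $\varepsilon_m$ of $B_{m+1}$ and of $C_{m+1}$, where $\varepsilon_0=1/k$ and
$$\varepsilon_m=\frac{k_{m-1}+1}{k_m-1}=\frac1{k_{m-1}-1}\qquad(m\ge1).$$
The rest consists of copies of $B_{m-1}$. Hence, apart from a fraction at most $\sum_j\varepsilon_j$, the word $C_m$ consists of 1's for odd $m$ and of 2's for even $m\ge2$. The sum tends to 0 as $k\to\infty$.

(ii) The itinerary is a concatenation of the words $B_2,B_3,C_3$, each of which contains all three labels.

(iii) Let $m$ be least with $|C_m|>n+1$. All of $[0,d_{m+2})$ spells $C_m$, so $[y_n,y_n+d_{m+2})$ lies in one interval of $T_0$. If $y_n\ge d_2$, its distance to the nearest break point at or below it is $y_{n+1}$. This is at least $d_m$, as the orbit has not yet returned to $[0,d_m)$. So the distance in (iii) is at least $d_{m+2}$.

This suffices if $m=1$. If $m\ge2$, then $n+1\ge|C_{m-1}|\ge k_{m-2}$, and
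$$1/d_{m+2}\le\prod_{j=2}^{m+1}(k_j+1)\le k_{m+2}=k_{m-2}^{16}\le(n+1)^{16}.$$

∗∗∗∗

PROOF of theorem 3:

Fix $k$ as in lemma 4(i). Notice that $d_1\ge4$ and $d_0-d_1\ge4$. For $u\in[0,1]$ and large $F$ let
$$f(1)=F+u,\qquad f(2)=F,\qquad f(3)=F+u+d_0-d_1,$$
$$f(12)=F+d_1,\quad f(23)=F+d_0-d_2,\quad f(13)=2F,\quad f(123)=3F .$$
Then
$$\lambda_{12,1}=d_1,\quad\lambda_{12,2}=d_1-u,\quad\lambda_{23,2}=d_1-d_2-u,\quad\lambda_{23,3}=d_0-d_2. \tag{4}$$
These four numbers are at least 2, which gives (1) for the sets $12$ and $23$. For the other sets (1) holds once $F$ is large. Every other positive $\lambda_{S,i}$ is at least $F-d_0$. Below, $C$ denotes constants independent of $F$ and $n$.

Put $p_1:=c_{12,1}/c_{12,2}-1$ and $p_3:=c_{23,3}/c_{23,2}-1$. Always $1<p_3\le C$. Moreover $p_1=0$ at $u=0$ and $p_1>1$ at $u=1$. So we can choose $u$, depending on $F$, with $p_1p_3=e^{d_2-d_1}$. Define
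$$w:=c_{12,2}W_{12},\qquad w':=c_{23,2}W_{23},\qquad y:=d_2+\ln\frac{w}{p_3w'} .$$
Let $\tilde G_i$ be the part of $G_i$ that comes from the sets $12$ and $23$. Then
$$\tilde G_1-\tilde G_2=w'(e^{y-d_1}-1),\qquad \tilde G_3-\tilde G_2=p_3w'(1-e^{y-d_2}). \tag{5}$$
So $\tilde G$ favors attribute 1 if $y>d_1$, attribute 2 if $d_2<y<d_1$, and attribute 3 if $y<d_2$. By (4), specifying them changes $y$ by $-d_1$, $-d_2$ and $d_0-d_2$ respectively. This is the map $T_0$.

Let $Q$ be independent over attributes, with $P(Q(i)=0)=1-\varepsilon/3$ and $P(Q(i)=*)=\pi_i>0$, where $\pi_2=\varepsilon/6$ and $\pi_1+\pi_3=\varepsilon/3$. Then $\kappa_{12}/\kappa_{23}=\pi_1/\pi_3$. Choose this ratio so that $y=0$ after the first three rounds. The required ratio lies in $[1/C,C]$, so $\kappa_{23}\ge1/C$.

It remains to show that the other sets never alter the choice. Suppose rounds $4,\dots,n$ have followed the itinerary, where $n\ge3$. By lemma 4(ii), all $t_i(n)\ge\rho n$, with $\rho>0$ independent of $F$ and $n$. Hence
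$$0\le G_i-\tilde G_i\le Ce^Fe^{-(F-d_0)\rho n}.$$
By (5) and lemma 4(iii), the attribute favored by $\tilde G$ leads by at least
$$\frac{w'}{Cn^{16}},\qquad\text{where } w'\ge\frac{e^Fe^{-d_0n}}{C}.$$
For large $F$ the lead exceeds the error for all $n\ge3$. So round $n+1$ follows the itinerary too. Lemma 4(i) completes the proof.

∗∗∗∗

## 6. ROBUST COUNTEREXAMPLE with four attributes:

The last example needs finely tuned priors, and by theorem 2 this is unavoidable. A fourth attribute removes the need for tuning.

**THEOREM 4:**

Let $r\ge4$ and $M\ge1$. There is a nonempty open set of priors $X$ for which the following holds for every $Q$ with full support and every locally optimal tree. Under the concept $(0,0,0,0,*,\dots,*)$, almost surely some $j\in\{1,2,3\}$ satisfies
$$\limsup t_j/t_4>M\liminf t_j/t_4>0 .$$

Since $Q$ is arbitrary, it may be independent over attributes and give this concept probability close to one.

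In the construction attribute 4 serves as a clock, and each of the other three falls due as the clock advances. Specifying one of them postpones its own next turn a little and that of its cyclic predecessor a lot. Any imbalance is therefore passed around the cycle and magnified.

PROOF of theorem 4:

Indices $j\in\{1,2,3\}$ are read cyclically. Let $S_j:=\{j,j+1,4\}$. Call a nonempty subset of $\{1,2,3,4\}$ *minor* unless it is $\{4\}$ or some $S_j$. Put $k:=300M$, $\eta:=1/(2kM)$ and
$$\theta_j:=f(4)-\lambda_{S_j,4},\qquad s_j:=\frac{\lambda_{S_j,j}}{\theta_j},\qquad R_j:=\frac{\lambda_{S_j,j+1}}{\theta_js_{j+1}} .$$
The open set consists of the priors with full support that satisfy, for $U=\{1,2,3,4\}$ and all $j$:

- **(C1)** $\theta_j>1$, $\ k/5<R_j<k$ and $s_2>1/2$.
- **(C2)** $c_{S_j,j+1}<0.9\,c_{S_j,j}$ and $c_{S_j,4}<c_{S_j,j}/6$.
- **(C3)** For minor $S$: $\lambda_{S,4}>f(4)$ if $4\in S$, and $\eta\lambda_{S,j}>s_jf(4)$ if $j\in S$.

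*Step 1: such priors exist.*

Let $\beta:=k^3$ and let $F$ be large. Set $f(4)=\beta$, $f(123)=3F$, $f(1234)=4F$ and $f(\{j,j+1\})=f(S_j)-\beta+\theta_j$. The first four rows of the table complete the definition, and the last three follow from it.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $a_j$ | $4e^F$ | $3e^F$ | $2e^F$ |
| $f(\{j,4\})-2F$ | $0$ | $\beta-2$ | $2\beta-4$ |
| $f(S_j)-2F$ | $\beta$ | $2\beta-2$ | $2\beta-7/2$ |
| $\theta_j$ | $2k^2$ | $2$ | $2k$ |
| $\lambda_{S_j,j}$ | $2$ | $2$ | $2\beta-7/2$ |
| $\lambda_{S_j,j+1}$ | $\beta$ | $\beta$ | $1/2$ |
| $R_j$ | $k/2$ | $k\beta/(2\beta-7/2)$ | $k/4$ |

For $S=S_j$, the sum in (1) is $e^{f(S)}\big(1-\sum_{i\in S}e^{-\lambda_{S,i}}-o(1)\big)$ as $F\to\infty$, which is positive. For a minor set the term $e^{f(S)}$ dominates. So (1) holds.

(C1) is read off the table, with $s_2=1$. The first part of (C2) follows from
$$3<3.6(1-e^{-2}),\qquad 2<2.7(1-e^{-2}),\qquad 4(1-e^{-1/2})<1.8(1-e^{-2\beta+7/2}).$$
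The second part holds for large $F$, because $a_4$ is fixed. So does (C3), because all positive $\lambda_{S,i}$ of minor sets tend to infinity.

*Step 2: when an attribute is due.*

Fix any prior in the open set. By lemma 1, attributes $5,\dots,r$ are almost surely contradicted, so $U=\{1,2,3,4\}$. Write $T:=t_4$ and $x_j:=s_jt_j$. Divide all gains by $c_{\{4\},4}W_{\{4\}}$, and let $u_j$ be the resulting term of $S_j$ in $G_j$. Then
$$z_j:=-\frac{\ln u_j}{\theta_j}=x_j+R_jx_{j+1}-T+\text{const}.$$
The prior $Q$ enters $z_j$ only through the constant.

By (C2) and (C3), $1\le G_4\le1+\frac12\max_ju_j+o(1)$, while $G_j\ge u_j$. So when attribute 4 is specified in a late round, all $u_j\le2+o(1)<e$, and all $z_j>-1$. This specification lowers each $z_j$ by 1, and no other specification lowers any. Hence
$$z_j>-2\quad\text{in all late rounds}. \tag{6}$$

If $j$ is specified while $x_j\ge\eta T$, then (C2) and (C3) give
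$$1\le G_j\le u_j+0.9u_{j-1}+o(1)\le u_j+0.9G_j+o(1).$$
Thus $u_j\ge0.1-o(1)>e^{-3}$. So in late rounds
$$j\text{ is specified only if }z_j<3\text{ or }x_j<\eta T. \tag{7}$$

By lemma 1, each ratio $x_j/T$ is bounded and bounded away from zero. Assume, contrary to the theorem, that
$$\limsup x_j/T\le M\liminf x_j/T\quad\text{for all }j. \tag{8}$$

*Step 3: the second alternative in (7) eventually disappears.*

Suppose $\liminf x_j/T\le\eta$. Then $\limsup x_j/T\le M\eta$ by (8). Applying (6) to $z_{j-1}$ gives
$$\liminf x_{j-1}/T\ge1-kM\eta=1/2.$$
As $j+2=j-1$, it follows that $z_{j+1}\to\infty$. By (7), $\limsup x_{j+1}/T\le\eta$. But then $\limsup z_j/T\le M\eta+k\eta-1<0$, contradicting (6).

So in late rounds $j$ is specified only if $z_j<3$.

*Step 4: an imbalance arises and grows too fast.*

Let $D:=\max_j(z_{j-1}-z_j)$. Just before a late specification of attribute 2 we have $z_1-z_2>-5$. The specification adds $(R_1-1)s_2>29$. So $D\ge24$ in arbitrarily late rounds.

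Consider such a round, with $D=z_{j-1}-z_j$. Let $i:=j$ if $z_{j+1}\ge z_j+D/2$, and $i:=j+1$ otherwise. Either way,
$$z_{i+1}-z_i\ge D/2,\qquad z_{i-1}-z_i\ge-D/2 .$$
Wait until $T$ has grown by $m:=\lceil z_{i+1}\rceil-4>0$. Meanwhile $z_{i+1}$ stays above 3, so $i+1$ is not specified. Since $z_i$ must stay above $-2$, the increase of $x_i$ is at least
$$m-z_i-2\ge D/2-6\ge D/4 ,$$
where $z_i$ is taken at the start of the wait. At its end, therefore,
$$z_{i-1}-z_i\ge-D/2+(k/5-1)D/4\ge14MD .$$

On the other hand $x_{i+1}$ was constant during the wait. If the round is late enough, (8) implies that $T$ has grown by a factor less than $2M$. So $D/T$ has grown at least sevenfold. Repeating the argument makes $D/T$ unbounded. This is impossible, since all $x_j/T$ are bounded. Hence (8) is false.

∗∗∗∗

## 7. DISCUSSION:

Schlag draws two lessons about a long learning phase: attention is spread over all open attributes, and it is spread according to a fixed pattern. By lemma 1 the first holds for all priors with full support. The second, even in the weak form of convergent frequencies, holds for all such priors if and only if $r\le2$, and for almost all of them if and only if $r\le3$.

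Positive results of Schlag's kind are known in other sampling problems. Matula [1964] studies the eventual periodicity of optimal search among boxes. For Gaussian sources, Liang, Mu and Syrgkanis [2018] show that optimal acquisition is generically myopic in the long run when no source is redundant. Liang and Mu [2018] characterize the long-run frequencies of myopic acquisition with redundant sources. Ryzhov [2016] derives limiting sampling ratios for one-step rules in ranking and selection. The examples above show that such regularity does not follow from myopia and consistent learning alone.

Cycles are familiar when a Bayesian has a wrong model (Nyarko [1991], Esponda, Pouzo and Yamamoto [2021]). Jin [2026] also obtains them under correct specification, through selection among parameters that fit the data equally well. Here the model is correct, the concept is identified, and the individual's choices do not affect his environment. What oscillates is the ranking of his remaining doubts, all of which are vanishing.

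Several tools are borrowed. Bruin and Troubetzkoy [2003] proved that their maps are not uniquely ergodic when the $k_m$ grow at least geometrically. The additional work in theorem 3 is to keep the orbit away from the break points and to realize it by priors with full support. The walks in lemma 2 are perturbations of the double rotations of Suzuki, Ito and Aihara [2005], whose typical behavior was determined by Bruin and Clack [2012]. We argued directly because errors at the thresholds must be allowed. The variables $z_j$ in theorem 4 imitate the expanding spiral of Bernard and El Kharroubi [1991], described also by Bramson, Dai and Harrison [2010]. The passage from a limit set to a circuit follows the recurrence arguments of stochastic approximation (see Benaïm, Hofbauer and Sorin [2005]).

Our results concern locally optimal trees, which need not be globally optimal under dependence. Both counterexamples also use very unequal probabilities. We do not know the weakest dependence that can keep attention from settling.

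## REFERENCES to related papers:

Benaïm M., Hofbauer J., Sorin S., "Stochastic Approximations and Differential Inclusions", SIAM J. Control Optim. 44 (2005).

Ben-David S., Dichterman E., "Learning with Restricted Focus of Attention", J. Comput. System Sci. 56 (1998).

Bernard A., El Kharroubi A., "Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$", Stochastics Stochastics Rep. 34 (1991).

Bramson M., Dai J. G., Harrison J. M., "Positive Recurrence of Reflecting Brownian Motion in Three Dimensions", Ann. Appl. Probab. 20 (2010).

Bruin H., Clack G., "Inducing and Unique Ergodicity of Double Rotations", Discrete Contin. Dyn. Syst. 32 (2012).

Bruin H., Troubetzkoy S., "The Gauss Map on a Class of Interval Translation Mappings", Israel J. Math. 137 (2003).

Esponda I., Pouzo D., Yamamoto Y., "Asymptotic Behavior of Bayesian Learners with Misspecified Models", J. Econ. Theory 195 (2021).

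Guillemin V., Pollack A., "Differential Topology", Prentice-Hall (1974).

Jin D. J., "Singular Equilibrium and Selection of Narratives", arXiv:2610.11615 (2026).

Liang A., Mu X., "Overabundant Information and Learning Traps", arXiv:1805.08134 (2018).

Liang A., Mu X., Syrgkanis V., "Optimal and Myopic Information Acquisition", arXiv:1703.06367 (2018).

Matula D., "A Periodic Optimal Search", Amer. Math. Monthly 71 (1964).

Nyarko Y., "Learning in Mis-specified Models and the Possibility of Cycles", J. Econ. Theory 55 (1991).

Ryzhov I. O., "On the Convergence Rates of Expected Improvement Methods", Oper. Res. 64 (2016).

Schlag K., "Bounded Perception and Learning How to Decide", Discussion Paper No. 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).

Suzuki H., Ito S., Aihara K., "Double Rotations", Discrete Contin. Dyn. Syst. 13 (2005).

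Valiant L. G., "A Theory of the Learnable", Comm. ACM 27 (1984).
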